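# The Price of Seeding Only the Neighbors in Personalized Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized influence maximization asks for $k$ seeds that activate one target user with the highest probability. The best seeds need not be among the target's $d>k$ neighbors, and we ask how much is lost by using neighbors only. In directed networks the worst-case factor is $d/k$. We show that under the independent cascade model with reciprocal edge probabilities, it lies between $\frac12\sqrt{d/k}$ and $\frac12\sqrt{d/k}+\frac32$. The upper bound is met in expectation by a sampling rule that reads only the $d$ probabilities at the target. The factor is exactly $d/(2\sqrt{d-1})$ for one seed, and it equals 1 exactly when $d=k+1$.

In the same model, we determine how many neighbors can replace $k$ arbitrary seeds in the worst case. For any fixed fraction, below 1, of the optimal success probability, the number is $\Theta(\sqrt{dk})$. For a failure probability within a bounded factor of the optimum, it is exactly $\lfloor (d+k)/2\rfloor$. The last result combines a conditional correlation inequality with the Kneser–Lovász theorem.

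**Categories and Subject Descriptors:** G.2.2 [Graph Theory]; G.3 [Probability and Statistics]

**Keywords:** Personalization; Influence Maximization; Locality; Percolation

## 1. INTRODUCTION

Guo, Zhang, Zhou, Cao and Guo [1] introduced the problem of choosing $k$ seeds to influence a single user $w$. Their opening example shows that the most influential node can lie two steps from $w$, and their experiments include a baseline, LND, that seeds only neighbors of $w$. A service often knows a user's contacts and little else, so this restriction is a natural one. How much better than the best friends can strangers be?

**Example 1.** Let $w$ have 101 neighbors, each of which activates $w$ with a small probability $p$. Let a stranger $u$ have a sure one-way edge to each neighbor. Then $u$ has influence about $101p$, and a neighbor has influence $p$.

**Example 2.** Now make the edges at $u$ reciprocal, with probability $q$. The stranger has influence about $101qp$. A neighbor can borrow the stranger's reach, and has influence about $(1+100q^2)p$. The ratio is largest at $q=0.1$, where it is $5.05$.

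We prove that no reciprocal network, however large, gives a ratio above $5.05$ for one seed and 101 neighbors. A general answer meets three difficulties.

- **Dependence.** Neighbors are linked through an arbitrary network, so their activations are correlated.
- **Saturation.** The objective is a probability, and it is not additive over neighbors.
- **Exactness.** Losing nothing, or matching a tiny failure probability, leaves no room for an additive error.

Table 1 summarizes the answers. All entries are worst cases over networks in which the target has $d>k$ neighbors.

**Table 1: Neighbors against $k$ unrestricted seeds**

| | Directed | Reciprocal |
|---|---|---|
| Loss factor with $k$ neighbors | $d/k$ | $\frac12\sqrt{d/k}+c$, with $0\le c\le\frac32$ |
| Loss factor for $k=1$ | $d$ | $d/(2\sqrt{d-1})$ |
| No loss with $k$ neighbors | never | exactly when $d=k+1$ |
| Neighbors needed for a fixed fraction, below 1, of the optimum | $\Theta(d)$ | $\Theta(\sqrt{dk})$ |
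| Neighbors needed for a bounded ratio of failure probabilities | $d$ | $\lfloor (d+k)/2\rfloor$ |

Section 2 states the problem and develops two tools. Section 3 proves the guarantees, and Section 4 gives the matching networks. Section 5 discusses earlier work, and Section 6 concludes.

## 2. NEIGHBOR SEEDING PROBLEM

### 2.1 Preliminaries

We use the independent cascade model [2] on a finite network with node set $V$. Each edge is *live* with its own probability, independently of the others. A node becomes active if a live path leads to it from a seed.

Let $N$ be the set of nodes with an edge into $w$, and let $d=|N|$. Write $p_a$ for the probability of the edge from $a\in N$ to $w$. We assume $0<p_a<1$, since a neighbor with $p_a=1$ solves the problem alone. We also assume $1\le k<d$, since seeding all of $N$ is optimal.

The network is *reciprocal* if $p_{uv}=p_{vu}$ for all $u,v\ne w$. A cascade examines each pair of nodes in at most one direction. We may therefore replace the two opposite edges by one undirected edge of the same probability.

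From now on, $A\leftrightarrow B$ means that a live path **in the network without $w$** joins the sets $A$ and $B$. Paths of length zero count. The *cluster* $C_A$ is the set of edges on such paths starting in $A$.

We use three published results.

**Harris's inequality [3].** Two increasing functions of the set of live edges have nonnegative covariance.

**The BHK inequality [4, Theorem 2.1 with $q=1$].** Let $A$ and $B$ be disjoint node sets. Let $f$ and $g$ be functions of $(C_A,C_B)$, each increasing in $C_A$ and decreasing in $C_B$. Then $f$ and $g$ have nonnegative covariance conditionally on $A\nleftrightarrow B$.

**The Kneser–Lovász theorem [5].** Let $d\ge 2m\geq 2$. Coloring the $m$-subsets of a $d$-set so that disjoint subsets get different colors requires at least $d-2m+2$ colors.

### 2.2 Objective Function

For $U\subseteq V\setminus\{w\}$, let $R(U)$ be the probability that $U$ activates $w$. We compare

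$$\mathrm{Opt}_k=\max_{|U|\le k}R(U)\qquad\text{and}\qquad \mathrm{Loc}_j=\max_{S\subseteq N,\ |S|\le j}R(S).$$

Let $Y(U)$ be the set of neighbors reached from $U$ without passing through $w$. Put $h_a=-\ln(1-p_a)$ and $h(Y)=\sum_{a\in Y}h_a$. The estimator of Guo et al. [1, Theorem 1] gives

$$R(U)=\mathbb E\,F(Y(U)),\qquad F(Y)=1-\prod_{a\in Y}(1-p_a)=1-e^{-h(Y)}. \tag{1}$$

The directed case is elementary, and we record it for comparison.

**THEOREM 1.** *In every network, $\mathrm{Loc}_j\ge (j/d)\,\mathrm{Opt}_k$ for $1\le j\le d$. For directed networks this factor is best possible, and $(1-\mathrm{Loc}_j)/(1-\mathrm{Opt}_k)$ is unbounded when $j<d$.*

PROOF. The $j$ neighbors with the largest $h_a$ achieve at least $1-e^{-(j/d)h(N)}$. By concavity, this is at least $(j/d)F(N)\ge (j/d)\mathrm{Opt}_k$.

In Example 1 with $d$ neighbors, $1-\mathrm{Opt}_k=(1-p)^d$ and $1-\mathrm{Loc}_j=(1-p)^j$. Let $p\to0$ for the second claim and $p\to1$ for the third. □

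### 2.3 Properties of the Objective Function

The network is reciprocal throughout this part. The live edges away from $w$ split $N$ into *blocks* of mutually connected neighbors. Give a block $B$ the weight $h(B)/h(N)$, so that the weights sum to 1. Let $\tau$ be the total weight of the $k$ heaviest blocks, or of all blocks if there are fewer. For $S\subseteq N$, let $L$ be the total weight of the blocks that meet $S$.

**LEMMA 1.** *Let $S\subseteq N$ be random and independent of the live edges. If $\mathbb E_S\min(L,\tau)\ge c\,\tau$ for every partition of $N$ into blocks, then $\mathbb E R(S)\ge c\,\mathrm{Opt}_k$.*

PROOF. Fix the live edges away from $w$, and put $H=h(N)$. Each seed reaches at most one block, so $F(Y(U))\le 1-e^{-H\tau}$ whenever $|U|\le k$. Concavity gives

$$F(Y(S))=1-e^{-HL}\ge \frac{\min(L,\tau)}{\tau}\,(1-e^{-H\tau}).$$

Average over $S$ and then over the live edges. □

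For exact comparisons, we condition on the edges at $w$ instead. Let

$$\pi(A)=\prod_{a\in A}p_a\prod_{b\in N\setminus A}(1-p_b)$$

be the probability that $A$ is the set of neighbors with a live edge to $w$. Define the *regret* of a seed set $U$ by

$$\Delta(U)=R(N)-R(U)=\sum_{\emptyset\ne A\subseteq N}\pi(A)\,\mathbb P(A\nleftrightarrow U). \tag{2}$$

Suppose for now that all edge probabilities are below 1, so that the conditioning events below have positive probability. For a nonempty proper subset $T$ of $N$ and a node $u\ne w$, put

$$\beta_T(u)=\max_{\emptyset\ne A\subseteq T}\mathbb P\big(u\leftrightarrow A\ \big|\ A\nleftrightarrow N\setminus T\big).$$

This measures how strongly $u$ stays attached to a part of $T$ that is cut off from the neighbors outside $T$. The next lemma limits how many disjoint groups one node can be strongly attached to.

**LEMMA 2.** *If $T_1,\dots,T_n$ are disjoint nonempty subsets of $N$ and $n\ge2$, then $\sum_i\beta_{T_i}(u)\le1$.*

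PROOF. Choose $A_i\subseteq T_i$ attaining the maxima. Let $B_i=\bigcup_{l\ne i}A_l$ and $D_i=\{A_i\nleftrightarrow B_i\}$. Let $D=\bigcap_iD_i$.

The event $\{A_i\nleftrightarrow N\setminus T_i\}$ is contained in $D_i$ and is decreasing in $C_{A_i}$. The event $\{u\leftrightarrow A_i\}$ is increasing in $C_{A_i}$. The BHK inequality, conditionally on $D_i$, therefore gives

$$\beta_{T_i}(u)\le\mathbb P(u\leftrightarrow A_i\mid D_i).$$

Next, $D$ is the intersection of $D_i$ with the event that the sets $A_l$, $l\ne i$, are pairwise disconnected. That event is a decreasing function of $C_{B_i}$. A second use of the BHK inequality gives

$$\mathbb P(u\leftrightarrow A_i\mid D_i)\le\mathbb P(u\leftrightarrow A_i\mid D).$$

On $D$ the events $\{u\leftrightarrow A_i\}$ are disjoint, so the last probabilities sum to at most 1. □

## 3. NEIGHBOR SEEDING GUARANTEES

All networks in this section are reciprocal.

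### 3.1 Sampling algorithm

Algorithm 1 runs no simulation and never looks past the edges at $w$. It takes $O(d+j\log d)$ time.

> **Algorithm 1: Neighbor Sampling (NS)**
>
> **Input:** the probabilities $p_a$ for $a\in N$, and a budget $j$
>
> **Output:** a set $S_j\subseteq N$ with $|S_j|\le j$
>
> 1. Compute $h_a=-\ln(1-p_a)$ for every $a\in N$.
> 2. Make $j$ independent draws from $N$, choosing $a$ with probability $h_a/h(N)$.
> 3. Return the set of neighbors drawn.

**THEOREM 2.** *In every reciprocal network,*

$$\mathbb E R(S_k)\ge\frac{2}{\sqrt{d/k}+3}\,\mathrm{Opt}_k, \tag{3}$$

*and for $1\le j\le d$,*

$$\mathbb E R(S_j)\ge\Big(1-\frac{6dk}{j^2}\Big)\mathrm{Opt}_k. \tag{4}$$

PROOF. We verify the hypothesis of Lemma 1. Fix a partition, and pad it with empty blocks so that it has exactly $d$ blocks. Let their weights be $t_1\ge\dots\ge t_d$. Each draw lands in block $i$ with probability $t_i$.

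*Proof of (3).* The $k$ draws hit at most $k$ blocks, so $L\le\tau$. Put $r=\sqrt{d/k}>1$. We use $(1-t)^k\le 1/(1+kt)$, and apply Cauchy–Schwarz separately to the first $k$ blocks and to the rest:

$$\mathbb E L=\sum_i t_i\big(1-(1-t_i)^k\big)\ge\sum_i\frac{t_i^2}{1/k+t_i}\ge\frac{\tau^2}{1+\tau}+\frac{(1-\tau)^2}{r^2-\tau}.$$

The right side is at least $2\tau/(r+3)$ exactly when

$$\tau\big(2-(r+1)\tau\big)(r^2-\tau)\le(1-\tau)^2(1+\tau)(r+3). \tag{5}$$

Let $X=(r+1)(2-(r+1)\tau)$ and $Z=\tau(r^2-\tau)$. Then $X+Z=(1-\tau)(2r+2+\tau)$. The left side of (5) therefore equals

$$\frac{XZ}{r+1}\le\frac{(X+Z)^2}{4(r+1)}=(1-\tau)^2\Big(r+1+\tau+\frac{\tau^2}{4(r+1)}\Big)\le(1-\tau)^2(r+3).$$

This proves (5).

*Proof of (4).* Suppose first that $\tau>j/(16d)$. The shortfall $\tau-\min(L,\tau)$ is at most the weight of the missed blocks among the first $k$. Its expectation is at most

$$\sum_{i\le k}t_ie^{-jt_i}\le\frac{k}{ej}\le\frac{6dk}{j^2}\,\tau .$$

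Now suppose that $\tau\le j/(16d)$, so that $\tau\le1/16$. Call a draw *good* if the blocks hit before it already weigh at least $\tau$, or if it hits a new block of weight at least $1/(2d)$. The blocks lighter than $1/(2d)$ weigh at most $1/2$ in total. Hence, given the past, each draw is good with probability at least $1-\tau-1/2\ge7/16$.

If $L<\tau$ at the end, there were fewer than $2d\tau\le j/8$ good draws. The number of good draws stochastically dominates a binomial variable with parameters $j$ and $7/16$. Chebyshev's inequality gives

$$\mathbb P(L<\tau)\le\frac{j/4}{(5j/16)^2}\le\frac3j\le\frac{6dk}{j^2}.$$

In both cases $\mathbb E\min(L,\tau)\ge(1-6dk/j^2)\tau$. □

Thus $\min\{d,\lceil\sqrt{6dk/\varepsilon}\,\rceil\}$ neighbors achieve $(1-\varepsilon)\mathrm{Opt}_k$, where we seed all of $N$ if the minimum is $d$. The proof treats each outcome separately. So both bounds also hold against a competitor who sees the live edges away from $w$ before choosing seeds.

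### 3.2 The best single neighbor

For one seed, independence of the edges yields the exact constant.

**THEOREM 3.** *In every reciprocal network with $d\ge2$,*

$$\mathrm{Loc}_1\ge\frac{2\sqrt{d-1}}{d}\,\mathrm{Opt}_1 .$$

PROOF. Fix a node $u$ with $R(u)>0$. Put $Y=Y(\{u\})$ and $q_b=\mathbb P(b\in Y)$. Choose the neighbor $a$ that maximizes $p_aq_a$, and write $p=p_a$, $q=q_a$ and $x=pq>0$. If $q=1$, then $R(a)=R(u)$. Assume $q<1$, and let

$$y=\mathbb E[F(Y)\mid a\notin Y].$$

*Step 1: reduction to two numbers.* Harris's inequality gives

$$y\le\mathbb E F(Y\setminus\{a\})\le\mathbb E[F(Y\setminus\{a\})\mid a\in Y]. \tag{6}$$

It also gives $\mathbb E\prod_{b\ne a}(1-p_b1_{\{b\in Y\}})\ge\prod_{b\neq a}(1-p_bq_b)$. By the choice of $a$,

$$y\le1-(1-x)^{d-1}. \tag{7}$$

On $\{a\in Y\}$ we have $F(Y)=p+(1-p)F(Y\setminus\{a\})$. Hence (6) implies

$$R(u)\ge(1-q)y+q\big(p+(1-p)y\big)=x+y-xy. \tag{8}$$

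When $a\in Y$, the seeds $a$ and $u$ reach the same neighbors. Otherwise $a$ still reaches itself. Therefore

$$R(u)-R(a)\le(1-q)(y-p).$$

If $y\le p$ we are done, so assume $y>p\geq x$. Since $qy+p\ge2\sqrt{xy}$,

$$R(u)-R(a)\le x+y-(qy+p)\le(\sqrt y-\sqrt x)^2. \tag{9}$$

*Step 2: saturation does not increase the ratio.* Write $x=1-e^{-\xi}$ and $y=1-e^{-\eta}$. By (7), $\xi<\eta\le(d-1)\xi$. Define

$$g(z)=\sqrt{\frac{1-e^{-z}}{z}}=\Big(\int_0^1e^{-zt}\,dt\Big)^{1/2}.$$

This function is decreasing and log-convex, and so it is convex. Comparing two chords that end at $\xi+\eta$ gives

$$\frac{g(\eta)-g(\xi+\eta)}{\xi}\le\frac{g(\xi)-g(\xi+\eta)}{\eta}.$$

Since $\xi<\eta$, it follows that

$$\sqrt\eta\,\big[g(\eta)-g(\xi+\eta)\big]\le\sqrt\xi\,\big[g(\xi)-g(\xi+\eta)\big].$$

Now $\sqrt x=\sqrt\xi\,g(\xi)$ and $\sqrt y=\sqrt\eta\,g(\eta)$, so this says

$$\sqrt y-\sqrt x\le(\sqrt\eta-\sqrt\xi)\,g(\xi+\eta).$$

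Also $x+y-xy=(\xi+\eta)\,g(\xi+\eta)^2$. Combining these with (8) and (9), we obtain

$$\frac{R(a)}{R(u)}\ge1-\frac{(\sqrt\eta-\sqrt\xi)^2}{\xi+\eta}=\frac{2\sqrt{\xi\eta}}{\xi+\eta}\ge\frac{2\sqrt{d-1}}{d}.$$

The last step uses $1\le\eta/\xi\le d-1$. □

### 3.3 Matching the optimum

The next two theorems remain informative when the optimum is extremely close to 1. In both proofs we may assume that all edge probabilities are below 1. The general case follows by a limit, because $R$ is continuous in the probabilities and there are finitely many seed sets.

**THEOREM 4.** *In a reciprocal network, let $T_0,\dots,T_k$ be disjoint nonempty subsets of $N$. Then $R(N\setminus T_i)\ge\mathrm{Opt}_k$ for some $i$. In particular, $d-\lfloor d/(k+1)\rfloor$ neighbors always achieve $\mathrm{Opt}_k$, and $\mathrm{Loc}_k=\mathrm{Opt}_k$ when $d=k+1$.*

PROOF. Let $U$ be an optimal set of at most $k$ seeds. In (2), only subsets of $T_i$ contribute to the regret of $N\setminus T_i$. Thus

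$$\Delta_i:=\Delta(N\setminus T_i)=\sum_{\emptyset\ne A\subseteq T_i}\pi(A)\,\mathbb P(A\nleftrightarrow N\setminus T_i).$$

Put $b_i=\min\{1,\sum_{u\in U}\beta_{T_i}(u)\}$. For nonempty $A\subseteq T_i$, a union bound gives

$$\mathbb P(A\nleftrightarrow U)\ge(1-b_i)\,\mathbb P(A\nleftrightarrow N\setminus T_i).$$

No nonempty set $A$ lies in two of the groups, so (2) yields

$$\Delta(U)\ge\sum_{i=0}^k(1-b_i)\Delta_i\ge\Big(k+1-\sum_ib_i\Big)\min_i\Delta_i .$$

Lemma 2, applied to each $u\in U$, gives $\sum_ib_i\le k$. Hence $\Delta(U)\ge\min_i\Delta_i$. For the remaining claims, take groups of size $\lfloor d/(k+1)\rfloor$. □

For $k=1$ this discards half the neighbors, rounded down. If we allow a bounded factor in the regret, we can discard about $(d-k)/2$ neighbors for every $k$.

**THEOREM 5.** *Let $j=\lfloor(d+k)/2\rfloor$. In every reciprocal network,*

$$R(N)-\mathrm{Loc}_j\le2^k\big(R(N)-\mathrm{Opt}_k\big).$$

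*Consequently, $1-\mathrm{Loc}_j\le2^k(1-\mathrm{Opt}_k)$.*

PROOF. Let $U$ be an optimal set of at most $k$ seeds, and put $m=d-j=\lceil(d-k)/2\rceil$. Then $m\ge1$ and $d-2m\ge k-1\ge0$.

Suppose that every $m$-subset $T$ of $N$ has a seed $u\in U$ with $\beta_T(u)>1/2$. Color $T$ by one such seed. By Lemma 2, disjoint subsets get different colors. This coloring uses at most $k$ colors, whereas the Kneser–Lovász theorem requires $d-2m+2\ge k+1$.

Some $m$-subset $T$ therefore satisfies $\beta_T(u)\le1/2$ for all $u\in U$. Fix a nonempty $A\subseteq T$. The events $\{u\nleftrightarrow A\}$ are decreasing in $C_A$, so repeated use of the BHK inequality gives

$$\mathbb P(A\nleftrightarrow U\mid A\nleftrightarrow N\setminus T)\ge\prod_{u\in U}\big(1-\beta_T(u)\big)\ge2^{-k}.$$

Multiply by $\pi(A)\,\mathbb P(A\nleftrightarrow N\setminus T)$ and sum over $A$. By (2), $\Delta(U)\ge2^{-k}\Delta(N\setminus T)$. Since $|N\setminus T|=j$, this is the first claim. Adding $1-R(N)\geq0$ to both sides gives the second. □

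Theorems 4 and 5 assert that good sets exist. We do not claim an efficient way to find them.

## 4. WORST-CASE NETWORKS

In place of experiments, we test the guarantees against explicit networks. A *star* consists of a hub outside $N$ and some neighbors of $w$, each joined to the hub by a reciprocal edge. A *pendant* is a neighbor adjacent only to $w$.

### 4.1 Parameter Study

**THEOREM 6.** *Fix $1\le k<d$. The following hold over reciprocal networks in which $w$ has $d$ neighbors.*

*(a) For every $j\ge1$, the infimum of $\mathrm{Loc}_j/\mathrm{Opt}_k$ is at most $2j/\sqrt{dk}$.*

*(b) The infimum of $\mathrm{Loc}_1/\mathrm{Opt}_1$ is at most $2\sqrt{d-1}/d$.*

*(c) If $d\ge k+2$, some network has $\mathrm{Loc}_k<\mathrm{Opt}_k$.*

*(d) If $j<\lfloor(d+k)/2\rfloor$, then $(1-\mathrm{Loc}_j)/(1-\mathrm{Opt}_k)$ is unbounded, even when all edges have the same probability.*

PROOF. Consider a star with $n\ge2$ neighbors, hub edges of probability $q=1/\sqrt{n-1}$, and edges to $w$ of probability $p$. As $p\to0$, Eq. (1) shows that the hub $u$ and each neighbor $a$ satisfy

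$$R(u)=\frac{n}{\sqrt{n-1}}\,p+O(p^2),\qquad R(a)=\big(1+(n-1)q^2\big)p+O(p^2)=2p+O(p^2).$$

To first order in $p$, seeds in different stars or pendants contribute additively. A union bound gives $R(S)\le\sum_{a\in S}R(a)$. In (a) and (c), we reach exactly $d$ neighbors by adding pendants of probability $p^2$.

(a) If $d<2k$, take $d$ pendants of probability $p$. The limiting ratio is at most $j/k\le2j/\sqrt{dk}$.

Otherwise, take $k$ disjoint stars with $n=\lfloor d/k\rfloor$. Then $\mathrm{Loc}_j\le2jp+O(p^2)$. Since $n/\sqrt{n-1}\ge\sqrt{n+1}\ge\sqrt{d/k}$, seeding the hubs gives $\mathrm{Opt}_k\ge\sqrt{dk}\,p-O(p^2)$.

(b) Take one star with $n=d$.

(c) Take one star with $n=3$ and $k-1$ pendants of probability $2p$. Any $k$ neighbors achieve at most $2kp+O(p^2)$. The hub and these pendants achieve $(2k-2+3/\sqrt2)p+O(p^2)$, which is larger for small $p$.

(d) Take one star with $n=d-k+1$ neighbors and $k-1$ pendants. Give every edge probability $1-\varepsilon$. Seeding the hub and the pendants fails with probability at most

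$$\varepsilon^{k-1}(2\varepsilon)^n=2^n\varepsilon^d.$$

Now let $S\subseteq N$ with $|S|\le j$. If $S$ omits a pendant, it fails whenever the other $d-1$ edges at $w$ are dead.

Otherwise $S$ contains $i\le j-k+1$ neighbors of the star. Since $2j\le d+k-2$, we have $2i\le d-k$. The set $S$ fails whenever all edges at its members are dead, and there are $k-1+2i\le d-1$ of these.

In both cases $1-R(S)\ge\varepsilon^{d-1}$. The ratio is at least $2^{-n}/\varepsilon$, which is unbounded as $\varepsilon\to0$. □

Parts (a) to (d) match Theorems 2 to 5 respectively, and complete Table 1.

### 4.2 Robustness Study

**A larger radius does not help.** Suppose that seeds may be chosen anywhere within distance $\ell$ of $w$. In any network, replace each edge between $a$ and $w$ by a path of length $\ell$. Give the edge at $w$ probability $p_a$ and the other edges probability 1. Each node within distance $\ell$ of $w$ is now equivalent, as a seed, to an original neighbor. Every worst-case value in Table 1 is therefore the same for every fixed radius.

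**Equal probabilities do not remove the loss.** Take one star with $d$ neighbors, and give all edges probability $1/\sqrt d$. The hub achieves $1-(1-1/d)^d\ge1-1/e$. A neighbor has only two edges, so it achieves at most $2/\sqrt d$.

**The selection rule matters.** Give all edges at $w$ a small probability $p$. Attach several private leaves to each of $k$ neighbors, and join the other $d-k$ neighbors to a hub by sure edges. The highest-degree rule LND picks the first $k$ and achieves about $kp$, while the optimum is about $(d-1)p$. So LND can lose nearly the directed factor $d/k$ on a reciprocal network, where Algorithm 1 loses at most $(\sqrt{d/k}+3)/2$.

## 5. RELATED WORK

Kempe, Kleinberg and Tardos [2] established the live-edge view of cascades and the greedy guarantee for global influence maximization. Guo et al. [1] posed the single-target problem. The identity (1), the observation that a non-neighbor can be best, and the LND baseline are theirs. They give no worst-case bound for neighbor seeding, and we know of none beyond the elementary Theorem 1. Their data sets are directed, so the results of Section 3 do not apply to those data as they stand.

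One related direction studies what undirected edges add to the global problem. Khanna and Lucier [6] showed that greedy then beats $1-1/e$ by a constant. Schoenebeck and Tao [7] studied hardness in this setting. De Azevedo and Hennebelle [8] proved an $O(\sqrt k)$ bound on the adaptivity gap in undirected graphs. Their square root compares adaptive with static seeding, whereas ours compares two sets of permitted seeds.

Another direction restricts access to the network. Seeman and Singer [9] and Feng et al. [10] start from a small accessible set and recruit its neighbors in order to spread influence widely. They do not compare seeds at a target's neighbors with unrestricted seeds.

Our exact results borrow two ideas. The conditional inequality is due to van den Berg, Häggström and Kahn [4], extending van den Berg and Kahn [11]. Kozma and Nitzan [12] use it to compare conditional connection probabilities of the kind in Lemma 2, and we claim no novelty for that lemma. The coloring argument in Theorem 5 follows Manurangsi and Suksompong [13]. They used the Kneser–Lovász theorem to find $\lfloor(d+k)/2\rfloor$ of $d$ items that each of $k$ agents likes at least as much as the remainder. Here the seeds play the agents, and Lemma 2 supplies their preferences.

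## 6. CONCLUSION AND FUTURE WORK

Reciprocity reduces the worst-case price of neighbor seeding from $d/k$ to $\frac12\sqrt{d/k}$, up to an additive $3/2$. A rule that sees only the target's own edges attains this bound in expectation. We also found the exact price for one seed, the exact range in which nothing is lost, and the exact number of neighbors needed to keep the failure probability within a bounded factor.

Two questions remain open. The first is the additive term in the price for $k\ge2$. The second is whether the factor $2^k$ in Theorem 5 can be replaced by 1, so that $\lfloor(d+k)/2\rfloor$ neighbors always do at least as well as any $k$ seeds. Theorem 4 proves this when $k=1$ or $d\le k+2$.
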